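# Stochastic continuation on compact state spaces: the optimal convergence speed exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** Stochastic continuation (SC) is simulated annealing in which the energy and the proposal mechanism vary with the temperature. Robini and Reissman proved that, on a finite state space, its convergence speed exponent can be brought arbitrarily close to $1/D$, where $D$ is the difficulty of the energy landscape. We extend their theorem to continuous target energies on compact metric spaces. The proposals may be local, singular and non-reversible, and the energies may converge uniformly to the target at any speed. We assume counterparts of the three finite-state conditions, and a condition of Sard type that is automatic on finite spaces and cannot be omitted in general. Under these assumptions, one exponential schedule, depending only on the horizon $N$, makes the probability of ending at least $\eta$ above the minimum at most $N^{-1/D+o(1)}$ for every $\eta>0$. This probability is polynomially small even when $D$ is infinite. Conversely, as $\eta\to0$, the exponent $1/D$ is the best possible among cooling schedules with $N^{o(1)}$ stages of equal length and vanishing initial temperature. We verify the assumptions for two classes of proposals on Euclidean domains, and for Kamada–Kawai graph drawing with real coordinates.

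**Keywords** Global optimization · Simulated annealing · Stochastic continuation · Markov chains · Large deviations · Graph drawing

## 1 Introduction

### 1.1 Background

The finite-time behavior of simulated annealing (SA) is well understood on finite state spaces. The smallest failure probability achievable by cooling in $N$ steps is $N^{-1/D+o(1)}$, and exponential cooling attains it [2, 5, 24]. Robini and Reissman [21], following [20], showed that exponents arbitrarily close to $1/D$ remain achievable when the energy and the communication mechanism depend on the temperature. Unlike earlier results on time-dependent energies [6, 10, 17], their theorem needs neither logarithmic cooling nor a bound on the speed at which the energy converges. It does need a finite state space, and they point out that the theory available on general spaces is too rigid for SC.

On continuous domains, the classical results concern logarithmic cooling [11] or global proposals [1]. Finite-time guarantees are given in [16]. A rate $N^{-1/3}\ln N$ is obtained in [22] with a modified acceptance rule and proposals uniformly comparable to one fixed measure. For Langevin annealing at temperature $E/\ln t$, Tang and Zhou [23] obtain the exponent $\min\{\eta/E,(1-H_c/E)/2\}$, where $H_c$ is the critical depth and $\eta$ is the accuracy. This exponent vanishes with $\eta$, a drawback that Kontoyiannis and Meyn [15] address by restarts and a separate descent phase. None of these results gives the exponent $1/D$.

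### 1.2 Contributions of the paper

#### 1.2.1 Stochastic continuation

Under assumptions (H1)–(H4) of Sect. 3.1, which follow from those of [21] when the space is finite, we improve Theorem 2 of [21] in three respects.

1. The state space is any compact metric space, and the target energy is only required to be continuous.
2. The exponent $1/D$ is attained by a schedule that uses no information on the landscape or on $\eta$.
3. As $\eta\to0$, this exponent is optimal for the SC process itself, among schedules with $N^{o(1)}$ equal stages and vanishing initial temperature.

The first point is the main one. On finite spaces, the idea of obtaining a universal schedule by letting the number of stages grow is due to Cot and Catoni [5], and lower bounds go back to Catoni [2] and Trouvé [24]. Their combinatorial tools are unavailable here, and so is the Gibbs formula for the invariant measure.

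Our proofs borrow several classical ideas. We observe the chain near its stable set, as in Freidlin–Wentzell theory [9, 14]. We balance exponential orders across cuts, as Connors and Kumar [4] do on finite spaces. We also use the splitting of small sets [18] and the stage-by-stage descent of [3].

#### 1.2.2 Graph drawing

The graph drawing algorithm of [21] places the vertices on a lattice. We show that its version with real coordinates, including the moves in Newton directions, satisfies our assumptions.

### 1.3 Outline

Section 2 defines the landscape constants and recalls the finite-state theorem. Section 3 contains the assumptions, the convergence theorems, and criteria for applying them. Section 4 treats graph drawing, and Sect. 5 concludes.

## 2 Simulated annealing

### 2.1 Fundamentals

Let $\Omega$ be a compact metric space, $m$ a Borel probability measure with full support, and $U:\Omega\to\mathbb R$ a continuous energy. The algorithms use only energy differences, so we assume $\min U=0$. The set of ground states is $\Omega_0=\{U=0\}$.

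The *allowed moves* form a closed set $\Delta\subset\Omega^2$ containing the diagonal. A *path* is a finite sequence $(x_i)$ with $(x_i,x_{i+1})\in\Delta$. A state $x$ is a *local minimum* if $U(y)\ge U(x)$ whenever $(x,y)\in\Delta$. Let $\eta_0$ be the infimum of $U$ over the non-global local minima, with $\eta_0=\infty$ if there are none.

Let $h(x,y)$ be the infimum of $\max_iU(x_i)$ over the paths from $x$ to $y$. Then
$$h(x,z)\le\max\{h(x,y),h(y,z)\}.\tag{1}$$
Put $\hat h(x)=\inf_{g\in\Omega_0}h(x,g)$. The depth of $x$ is $H(x)=\hat h(x)-U(x)$, and we set
$$H_c=\sup_xH(x),\qquad D=\sup_{x\notin\Omega_0}\frac{H(x)}{U(x)},\qquad D_\eta=\sup_x\frac{H(x)}{\max\{U(x),\eta\}}.$$
Thus $D_\eta\le\min\{D,H_c/\eta\}$, and $D_\eta\uparrow D$ as $\eta\downarrow0$. We use the conventions $\sup\emptyset=0$, $1/0=\infty$ and $1/\infty=0$.

A *staged schedule* is a family of cooling sequences indexed by $K\to\infty$. Each has $\sigma=\sigma(K)$ stages of $K$ steps, with $\ln\sigma=o(\ln K)$. The stages have inverse temperatures $0<\beta_1\le\dots\le\beta_\sigma$, which may depend on $K$. The horizon is $N=\sigma K$, and the failure probability of the resulting chain $(X_n)$ is
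$$\mathcal M_\eta=\sup_x\mathbb P_x\big(U(X_N)\ge\eta\big).$$

### 2.2 Convergence results on finite spaces

Suppose that $\Omega$ is finite and that $\eta$ is the least positive value of $U$. Theorem 2 of [21] concerns SC with proposal matrices $q_\beta\to q$ such that:

- (A1) $q$ is irreducible;
- (A2) if $q(x,y)=0$, then $-\beta^{-1}\ln q_\beta(x,y)$ tends to $\infty$ for $x\ne y$ and to $0$ for $x=y$;
- (A3) the support of $q$ is symmetric.

It provides, for each $\varepsilon>0$, a fixed $\sigma$ and landscape-dependent constants $A,B$ such that the schedule
$$\beta_k=A^{-1}e^{B(k-1)/\sigma}\ln K\tag{2}$$
gives $\mathcal M_\eta\le N^{-1/((1+\varepsilon)D)+o(1)}$.

## 3 Stochastic continuation

### 3.1 Definition and basic idea

Let $(U_\beta)$ be bounded Borel functions converging uniformly to $U$ as $\beta\to\infty$, and let $(q_\beta)$ be Markov kernels on $\Omega$. These kernels need not converge. From a state $x$, the SC kernel $Q_\beta$ draws $y$ from $q_\beta(x,\cdot)$ and moves there with probability
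$$\exp\big(-\beta(U_\beta(y)-U_\beta(x))^+\big).$$
Otherwise it stays at $x$. Our first three assumptions correspond to (A1)–(A3).

**(H1)** (a) Any two states are joined by a path.

(b) If $(x,y)\in\Delta$, $x\ne y$, and $O,O'$ are open neighborhoods of $x,y$, then $\int_Oq_\beta(x',O')\,m(dx')\ge e^{-o(\beta)}$.

(c) There is an integer $\ell\ge0$ such that every state has arbitrarily small open neighborhoods $O$, called *cells*, with the following property. Uniformly over starting points in $O$ and Borel sets $A\subset O$, the $q_\beta$-chain stays in $O$ for $\ell$ steps and ends in $A$ with probability at least $e^{-o(\beta)}m(A)$.

**(H2)** $\beta^{-1}\ln\sup_xq_\beta(x,\{y:(x,y)\notin\Delta\})\to-\infty$.

**(H3)** $\Delta$ is symmetric.

Call a state $x$ *sloping* if descents near it are more likely than near-ties. Precisely, there are $\delta>0$ and a neighborhood $O$ of $x$ such that, for all large $\beta$ and all $x'\in O$,
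$$q_\beta\big(x',\{U<U(x')-\delta\}\big)\ge\delta+q_\beta\big(x',\{y\ne x':|U(y)-U(x')|\le\delta\}\big).\tag{3}$$
Let $Z$ be the compact set of states that are not sloping. By (H2), it contains all local minima.

Let $c(x,y)$ be the infimum of $\sum_i(U(x_{i+1})-U(x_i))^+$ over the paths from $x$ to $y$. Reversing paths gives
$$c(x,y)-c(y,x)=U(y)-U(x).\tag{4}$$
The pseudometric $d(x,y)=c(x,y)+c(y,x)$ is the infimum of the total variation of $U$ along such paths.

**(H4)** $Z$ has *zero length*: for each $\varepsilon>0$, it is covered by countably many sets whose $d$-diameters sum to less than $\varepsilon$.

On a finite space, (A1)–(A3) imply (H1)–(H4). Take $m$ uniform, $\ell=0$, and $\Delta$ equal to the support of $q$ together with the diagonal. Condition (H4) is then trivial.

Assumptions (H1)–(H4) are in force throughout Sects. 3.2 and 3.3. The proof rests on the function
$$\varphi_s(x)=\inf_z\max\{U(z),\,h(x,z)-s\},\qquad s\in[0,\infty].$$
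Taking $z=x$ or $z\in\Omega_0$ shows that
$$\varphi_s(x)\le U(x),\qquad\varphi_s(x)\le(U(x)+H(x)-s)^+.\tag{5}$$
We show that, after $e^{\beta s}$ steps from $x$, the energy is at most $\varphi_s(x)$ up to a tail of Gibbs order. This one estimate expresses both that the chain descends and that it rarely climbs.

### 3.2 Estimates at constant temperature

In this subsection, $(X_n)$ is the homogeneous chain with kernel $Q_\beta$.

**Lemma 1** *(i) The functions $c$, $d$ and $h$ are continuous.*

*(ii) For all $x,y$ and $\varepsilon>0$, there are open sets $O\ni x$, $O'\ni y$ and an integer $n$ such that, for large $\beta$,*
$$Q_\beta^n(x',A)\ge e^{-\beta(c(x,y)+\varepsilon)}m(A)\qquad(x'\in O,\ A\subset O').$$

*Proof* Let $O$ be a cell and $x'\in O$. The endpoints of the $\ell$-step paths from $x'$ inside $\overline O$ form a compact set $E$. If the open set $O\setminus E$ were nonempty, (H1c) would give a forbidden move probability at least $e^{-o(\beta)}$, contradicting (H2). So the $d$-diameter of $O$ is at most $\ell\operatorname{osc}_OU$, and $d(x',x)\to0$ as $x'\to x$. Since $c$, $d$ and $h$ are 1-Lipschitz for $d$ in each variable, (i) follows.

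For (ii), take a path $x=x_0,\dots,x_k=y$ with distinct consecutive states and total ascent less than $c(x,y)+\varepsilon/2$. Choose cells $O_i\ni x_i$. Propose $\ell$ steps in $O_0$, one step to $O_1$, $\ell$ steps in $O_1$, and so on. By (H1b) and (H1c), this itinerary is proposed and ends in $A\subset O_k$ with probability at least $e^{-o(\beta)}m(A)$. For small cells and large $\beta$, its total $U_\beta$-ascent is at most $c(x,y)+3\varepsilon/4$. This bounds from below the probability of accepting all its moves. □

It follows that $H$ and $(s,x)\mapsto\varphi_s(x)$ are continuous. Since $U$ is 1-Lipschitz for $d$, (H4) makes the compact set $U(Z)$ Lebesgue-null. We call the positive numbers outside $U(Z)$ *regular levels*.

**Lemma 2** *(i) For every $x$ there is a local minimum $z$ with $c(x,z)=0$. In particular, $U(z)\le U(x)=h(x,z)$.*

*(ii) If $0\le b\le\beta$, then $Q_\beta e^{bU_\beta}\le2e^{bU_\beta}$. If $F$ is compact and disjoint from $Z$, there are $\rho<1$ and $b_0>0$ such that $Q_\beta e^{bU_\beta}\le\rho e^{bU_\beta}$ on $F$ whenever $b_0\le b\le\beta-b_0$.*

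*Proof* For (i), minimize $U$ on the compact set $\{c(x,\cdot)=0\}$.

For (ii), put $t=U_\beta(y)-U_\beta(x)$. Then
$$e^{-bU_\beta(x)}Q_\beta e^{bU_\beta}(x)-1=\int e^{-\beta t^+}(e^{bt}-1)\,q_\beta(x,dy).$$
The integrand is at most $1$ and vanishes at $y=x$, which gives the first claim.

Inequality (3) persists when $\delta$ decreases, so one $\delta$ works on all of $F$. For large $\beta$ we have $|U_\beta-U|\le\delta/4$. The integrand is then at most $e^{-b_0\delta/2}$ where $U(y)>U(x)+\delta$, and at most $e^{-b_0\delta/2}-1$ where $U(y)<U(x)-\delta$. By (3), the integral is at most $e^{-b_0\delta/2}-\delta$, which is below $-\delta/2$ for large $b_0$. □

We now add restarts. For $0\le p\le1/2$ and a probability measure $\nu$, let $R_\beta(x,\cdot)=(1-p)Q_\beta(x,\cdot)+p\nu$. If $p>0$, its unique invariant probability is
$$\mu=\sum_{k\ge0}p(1-p)^k\,\nu Q_\beta^k.\tag{6}$$
In particular, if $T$ is an integer and $p=\beta^2/T$, then
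$$\mathbb P_\nu(X_k\in O\text{ for some }k<T)\ge\mu(O)-e^{-\beta^2}.\tag{7}$$

On a compact metric space, any sequence of probability measures indexed by $\beta\to\infty$ has a subsequence satisfying a large deviation principle (LDP) with speed $\beta$. To see this, make $\beta^{-1}\ln\mu(O)$ converge for all $O$ in a countable base, and apply [7, Theorem 4.1.11].

**Proposition 1** *Let $\beta\to\infty$ along a sequence, with $-\beta^{-1}\ln p_\beta\to s\in[0,\infty]$. Let $\nu_\beta=J^{-1}\sum_{j=1}^J\delta_{x^j_\beta}$, where $J$ is fixed and $x_\beta^j\to x^j$. Suppose that invariant probabilities $\mu_\beta$ of $R_\beta$ satisfy an LDP with speed $\beta$ and rate function $V$.*

*(i) If $J=1$, then $V\ge U-\varphi_s(x^1)$.*

*(ii) If $p_\beta=0$ for all $\beta$, then $V=U$.*

*(iii) If $J=1$, $x^1,g\in\Omega_0$ and $h(x^1,g)\le s$, then $V(g)=0$.*

*(iv) Suppose that all $x^j$ lie in $\Omega_0$, and that $\min_jh(g,x^j)\le s$ for every $g\in\Omega_0$. If $z_0\in Z$ and $H(z_0)>s$, then*
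$$\inf\{V(z):H(z)>s\}\le\hat h(z_0)-s.$$

*Proof* Put $W=V-U$ and $Z'=Z\cup\{x^1,\dots,x^J\}$.

*Step 1: regularity.* We have $\min V=0$ and $\mu_\beta\ge2^{-n}\mu_\beta Q_\beta^n$. Lemma 1(ii) and the LDP therefore give $V(y)\le V(x)+c(x,y)$. By (4), $W(y)-W(x)\le c(y,x)$. So $W$ is finite and 1-Lipschitz for $d$. In particular it is continuous, and $W(Z')$ is Lebesgue-null by (H4).

*Step 2: excursions.* Let $A$ be an open neighborhood of $Z'$, and let $\tau$ be the first time $n\ge1$ at which the chain is in $A$. Apply Lemma 2(ii) with $F=\Omega\setminus A$ to
$$f=e^{(\beta-b_0)U_\beta}=e^{\beta U+o(\beta)}.$$
It gives $\mathbb E_y[f(X_n);\tau\ge n]\le2\rho^{n-1}f(y)$ for all $y$ and $n\ge1$. Since $\sup f/\inf f=e^{O(\beta)}$, we obtain
$$\mathbb E_y\sum_{n=0}^{\tau}f(X_n)\le Cf(y),\qquad\sup_y\mathbb E_y\tau=O(\beta).\tag{8}$$

The $R_\beta$-chain $(Y_n)$ follows $(X_n)$ until its first restart, which lands in $A$ for large $\beta$. It therefore reaches $A$ almost surely from every state. We use two standard facts [18, Chap. 10]. The restriction of $\mu_\beta$ to $A$ is invariant for the chain of successive visits to $A$. Moreover, Kac's formula holds:
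$$\mu_\beta(f)=\int_A\mathbb E_y\Big[\sum_{n<\tau}f(Y_n)\Big]\mu_\beta(dy),$$
where $\tau$ now refers to $(Y_n)$. By (8), $\mu_\beta(f)\le C\int_Af\,d\mu_\beta$. Varadhan's lemma [7, Sect. 4.3] gives $\min_\Omega W\ge\min_{\overline A}W$. Shrinking $A$, we conclude that
$$\min_\Omega W=\min_{Z'}W.\tag{9}$$

*Step 3: cuts.* Let $t\notin W(Z')$ be such that the compact sets
$$Z^-=Z'\cap\{W<t\},\qquad Z^+=Z'\cap\{W>t\}$$
are both nonempty. Put
$$w^-=\max_{Z^-}W,\quad w^+=\min_{Z^+}W,\quad v^+=\min_{Z^+}V,\quad h^*=\min_{Z^-\times Z^+}h.$$
Then $w^-<t<w^+\le v^+$. We claim that
$$Z^-\text{ contains some }x^j,\qquad\text{and}\qquad v^++s\le w^-+h^*.\tag{10}$$

Fix $\varepsilon>0$. Take disjoint open neighborhoods $A^\pm$ of $Z^\pm$ such that $h\ge h^*-\varepsilon$ on $A^-\times A^+$, and such that $W\ge w^+-\varepsilon$ and $V\ge v^+-\varepsilon$ on $\overline{A^+}$. Let $A=A^-\cup A^+$. Invariance of the chain of visits gives
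$$\Phi:=\int_{A^-}\mathbb P_y(Y_\tau\in A^+)\,\mu_\beta(dy)=\int_{A^+}\mathbb P_y(Y_\tau\in A^-)\,\mu_\beta(dy).$$

To bound the first integral from below, take a path from $Z^-$ to $Z^+$ of height less than $h^*+\varepsilon$. By Lemma 2(i), assign to each of its states $y$ a point $z\in Z'$ with $c(y,z)=0$, assigning the endpoints to themselves. Some consecutive states $y,y'$ are assigned to points $z^-\in Z^-$ and $z^+\in Z^+$. By (4),
$$c(z^-,z^+)\le U(y)-U(z^-)+(U(y')-U(y))^+\le h^*+\varepsilon-U(z^-).$$
Let $n$ be given by Lemma 1(ii) for $z^-,z^+$. If $Y_0\in A^-$ and $Y_n\in A^+$, then at some time $k<n$ the chain is in $A^-$ and its next visit to $A$ is in $A^+$. Stationarity yields
$$n\Phi\ge\mathbb P_{\mu_\beta}(Y_0\in A^-,Y_n\in A^+)\ge e^{-\beta(w^-+h^*+2\varepsilon+o(1))}.$$

For the second integral, an excursion from $A^+$ to $A^-$ does at least one of three things.

- It follows a path without restarting, and so reaches energy at least $h^*-\varepsilon$. By (8), Markov's inequality and Varadhan's lemma, this contributes at most $e^{-\beta(w^++h^*-2\varepsilon-o(1))}$.
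- It makes a forbidden $Q_\beta$-move. By (8) and (H2), this contributes a superexponentially small amount.
- It ends with a restart. For large $\beta$, this requires some $x^j\in Z^-$. It contributes at most $O(\beta)\,p_\beta\,\mu_\beta(A^+)\le p_\beta e^{-\beta(v^+-\varepsilon-o(1))}$.

If $4\varepsilon<w^+-w^-$, only the third contribution can match the lower bound. Letting $\varepsilon\to0$ proves (10).

*Step 4: conclusions.* By Step 1, the values $t\notin W(Z')$ are dense.

Let $J=1$ and $x=x^1$. By (9) and the first part of (10), $W(x)=\min W$. Let $z\in Z$. If $W(z)=W(x)$, then $-W(x)\le U(z)$. Otherwise, (10) with $t\downarrow W(x)$ gives $s\le W(x)+h(x,z)$. In both cases,
$$-W(x)\le\max\{U(z),h(x,z)-s\}.$$
By Lemma 2(i) and (1), the infimum defining $\varphi_s(x)$ may be restricted to $Z$. This proves (i).

If $p_\beta=0$, the point $x$ is arbitrary. So $W$ is constant, and $\min V=\min U=0$ gives (ii).

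If $x\in\Omega_0$, then $0\le V(x)=W(x)=\min W\le0$, so $W(x)=0$. If $V(g)=W(g)>0$ in (iii), a cut with $0<t<W(g)$ gives $v^++s\le w^-+h^*\le w^-+s$, with $s$ finite. This contradicts $v^+>w^-$.

For (iv), formula (6) writes $\mu_\beta$ as the average of $J$ measures with one source each. Applying the preceding paragraph to these measures, along a further subsequence, gives $W(x^j)=0$ for all $j$. If $W(z_0)\le0$, then $V(z_0)\le U(z_0)<\hat h(z_0)-s$, and we are done.

Otherwise, cut at a small $t>0$, and take $z\in Z^+$ with $V(z)=v^+$. By (10), $U(z)=V(z)-W(z)<h^*-s$. Hence $h(z,x^j)>U(z)+s$ for every $j$. The hypothesis on the $x^j$ and (1) now give $H(z)>s$. They also give $h^*\le\hat h(z_0)$. So $V(z)\le t+\hat h(z_0)-s$ by (10), and we let $t\downarrow0$. □

**Proposition 2** *There is a function $\varepsilon(\beta)\to0$ such that, for all $x\in\Omega$, $n\ge1$ and $0<b\le\beta$,*
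$$\mathbb E_xe^{bU(X_n)}\le\exp\big(b(\varphi_s(x)+\varepsilon(\beta))\big),\qquad s=\beta^{-1}\ln n.$$

*Proof* By Jensen's inequality it suffices to take $b=\beta$. Fix $\varepsilon>0$ and write $f=e^{\beta U}$.

*Time averages.* For large $\beta$, uniformly in $x$ and $n$,
$$\frac1n\sum_{k<n}Q_\beta^kf(x)\le e^{\beta(\varphi_s(x)+\varepsilon)}.\tag{11}$$
Indeed, the left side is at most $4\mu(f)$, where $\mu$ is given by (6) with $p=1/(2n)$ and $\nu=\delta_x$. If (11) failed along a sequence, we could extract a subsequence on which $x$ and $s$ converge and $\mu$ satisfies an LDP. Proposition 1(i), Varadhan's lemma and the continuity of $\varphi$ would then give a contradiction.

*The invariant measure.* By Lemma 1(ii) and compactness, an average of finitely many powers of $Q_\beta$ satisfies Doeblin's condition for large $\beta$. Its unique invariant probability $\pi_\beta$ is $Q_\beta$-invariant, because the two kernels commute. By Proposition 1(ii), $\pi_\beta$ satisfies the LDP with rate function $U$.

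*Fixed times.* Cover $\Omega$ by finitely many cells $O_j$, so small that for large $\beta$
$$Q_\beta^\ell(y,\cdot)\ge e^{-\beta\varepsilon}m(\cdot\mid O_j)\qquad(y\in O_j).$$
Let $B(y,\cdot)$ be the right side for the first cell $O_j$ containing $y$. Invariance gives $\pi_\beta\ge\pi_\beta(O_j)B(y,\cdot)$. Hence, for all $k\ge0$,
$$BQ_\beta^kf(y)\le\pi_\beta(f)/\pi_\beta(O_j)\le e^{\beta\varepsilon}f(y).$$
Put $S=Q_\beta^\ell-B$ and $i=\lceil e^{2\beta\varepsilon}\rceil$. For $n\ge i\ell$,
$$Q_\beta^n=\sum_{k<i}S^kBQ_\beta^{n-(k+1)\ell}+S^iQ_\beta^{n-i\ell}.$$
The last kernel has total mass $(1-e^{-\beta\varepsilon})^i$, so it contributes at most $1$ to $Q_\beta^nf$. Using $S\le Q_\beta^\ell$, (11) and $\varphi_s\le U$, we find
$$Q_\beta^nf\le1+e^{\beta\varepsilon}\sum_{k<i}Q_\beta^{k\ell}f\le e^{6\beta\varepsilon}f.$$
For $n<i\ell$, the bound $Q_\beta^nf\le e^{6\beta\varepsilon}f$ follows directly from (11).

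Finally, given $x$ and $n$, choose $k<n$ such that $Q_\beta^kf(x)$ is at most the right side of (11). Then $Q_\beta^nf(x)\le e^{6\beta\varepsilon}Q_\beta^kf(x)\le e^{\beta(\varphi_s(x)+7\varepsilon)}$. □

The error $\varepsilon(\beta)$ may vanish arbitrarily slowly, so it cannot be summed over a growing number of stages. The next lemma eliminates it at regular levels.

**Lemma 3** *Let $\Gamma$ be a compact set of regular levels, let $\theta>0$, and put $b=\theta\ln K$. There is $\kappa>0$ such that, for large $K$, all $\beta\ge b$ and all $\lambda\in\Gamma$,*
$$U(x)\le\lambda\implies\mathbb E_xe^{b(U(X_K)-\lambda)}\le K^{-\kappa}.$$

*Proof* Fix $0<\gamma<\operatorname{dist}(\Gamma,U(Z))$. Choose $M\ge2\theta$ with $M\gamma/2\ge2+\theta\max U$.

Suppose $\beta\le M\ln K$, so that $s=\beta^{-1}\ln K\ge1/M$. Lemma 2(i) provides $z\in Z$ with $h(x,z)\le\lambda$, and then $U(z)\le\lambda-\gamma$. So $\varphi_s(x)\le\lambda-\min\{\gamma,1/M\}$, and Proposition 2 applies.

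Suppose $\beta>M\ln K$. Let $\tau$ be the first $n\ge0$ with $|U(X_n)-\lambda|>\gamma$. We split the expectation into three parts.

- The event $\tau>K$ contributes at most $\rho^KK^{o(1)}$, by Lemma 2(ii) with $F=\{y:\operatorname{dist}(U(y),\Gamma)\le\gamma\}$.
- A downward exit by time $K$ contributes at most $e^{-b\gamma/2}$, by the strong Markov property and Proposition 2.
- An upward exit by time $K$ has probability at most $Ke^{-\beta\gamma/2}$, by Proposition 2 and a union bound. It contributes at most $Ke^{-\beta\gamma/2}e^{b\max U}\le1/K$. □

### 3.3 Finite-time convergence

We now let the temperature vary, and begin with the upper bound.

**Theorem 1** *Assume (H1)–(H4). Consider a staged schedule such that*
$$\limsup_{K\to\infty}\frac{\beta_1}{\ln K}<\frac1{H_c},\qquad r:=\limsup_{K\to\infty}\max_{k<\sigma}\frac{\beta_{k+1}}{\beta_k}<\infty,$$
*where an empty maximum equals $1$. Let $L=\liminf_K\beta_\sigma/\ln K$. Then, for every $\eta>0$,*
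$$\liminf_{K\to\infty}\frac{-\ln\mathcal M_\eta}{\ln N}\ge\min\Big\{\frac1{rD_\eta},\ \eta L\Big\}.$$

*Proof* Fix $\alpha>0$ smaller than the right side. Choose $r'>r$ such that $3\kappa:=1/r'-\alpha D_\eta>0$. Choose $\bar H>H_c$ such that $\beta_1\le(\ln K)/\bar H$ for large $K$. Put
$$\bar b=\frac\alpha\eta\ln K,\qquad b_k=\min\{\beta_k,\bar b\},\qquad F_b=\min\{1,K^{-\alpha}e^{bU}\}.$$
Let $k_0$ be the first stage with $\beta_k\ge\min\{\bar b,(\ln K)/(r'\bar H)\}$, and let $k_1\ge k_0$ be the first stage with $\beta_k\ge\bar b$. Both exist for large $K$, and $\beta_{k_0}\le(\ln K)/\bar H$.

Put $\gamma=(\bar H-H_c)/3$. Fix an integer $j\ge1$ with $j\gamma\ge\max U$ and $(r'^{1/j}-1)\alpha\le\kappa$. Divide each of the stages $k_0,\dots,k_1$ into $j$ blocks of at least $\lfloor K/j\rfloor$ steps. All the $o(1)$ terms below are uniform over blocks and starting states.

*Stage $k_0$.* A block of $n$ steps has $s=\beta_{k_0}^{-1}\ln n\ge H_c+2\gamma$. With $b=b_{k_0}$, Proposition 2 and (5) give
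$$Q_{\beta_{k_0}}^ne^{bU}\le K^{o(1)}+e^{-b\gamma}e^{bU}.$$
Iterating over the $j$ blocks shows that $\mathbb EF_{b_{k_0}}(X_{k_0K})\le K^{-\alpha+o(1)}$, whatever happened before this stage.

*Stages $k_0<k\le k_1$.* Over the $j$ blocks, raise the parameter $b$ from $b_{k-1}=\beta_{k-1}$ to $b_k$ by equal factors. Consider a block of $n$ steps in which it goes from $b$ to $b'\le r'^{1/j}b$. We claim that
$$Q_{\beta_k}^nF_{b'}\le F_b+K^{-\alpha+o(1)}.\tag{12}$$
This is clear where $F_b(x)=1$. Elsewhere $b\max\{U(x),\eta\}\le\alpha\ln K$, so $bH(x)\le\alpha D_\eta\ln K$. Also $s=\beta_k^{-1}\ln n$ satisfies $bs\ge(1/r'-o(1))\ln K$. Therefore
$$b'\big(U(x)+H(x)-s\big)\le\frac{b'}b\big(bU(x)-2\kappa\ln K\big)\le bU(x)-\kappa\ln K.$$
Proposition 2 and (5) now give
$$Q_{\beta_k}^nF_{b'}(x)\le K^{-\alpha+o(1)}\max\{1,K^{-\kappa}e^{bU(x)}\},$$
which implies (12). There are $K^{o(1)}$ blocks, so
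$$\mathbb EF_{\bar b}(X_{k_1K})\le K^{-\alpha+o(1)}.\tag{13}$$

*Stages $k>k_1$.* Fix $\delta>0$. Let $\Gamma$ be a compact set of regular levels that contains $1+\max U$ and meets $[0,\eta]$ in a set of measure at least $\eta-\delta$. Let $\psi(u)\le u$ be the Lebesgue measure of $\Gamma\cap[0,u]$.

Given $x$, let $\lambda$ be the least element of $\Gamma$ with $\lambda\ge U(x)$. Then $\psi(U(y))-\psi(U(x))\le(U(y)-\lambda)^+$ for all $y$. By Lemma 3, the function
$$G=\min\{1,K^{-\alpha}e^{\bar b\,\psi\circ U}\}\le F_{\bar b}$$
satisfies $Q_{\beta_k}^KG\le(1+K^{-\kappa'})G$ for some $\kappa'>0$. Since $\sigma K^{-\kappa'}\to0$, (13) yields $\mathbb EG(X_N)\le K^{-\alpha+o(1)}$.

On $\{U\ge\eta\}$ we have $G\ge K^{-\alpha\delta/\eta}$. Hence $\mathcal M_\eta\le K^{-\alpha+\alpha\delta/\eta+o(1)}$. Let $\delta\to0$, and recall that $\ln N\sim\ln K$. □

*Remark 1* Let $\Omega$ be finite and let $\eta$ be the least positive energy, so that $D_\eta=D$. For schedule (2), $r=e^{B/\sigma}$ and $L=e^B/(rA)$. The conditions on $B$ in [21] read $H_c/(\eta D)<e^B<(1+\varepsilon)^\sigma$. For $A$ in the nonempty interval $(H_c,\eta De^B]$, Theorem 1 gives an exponent of at least $1/((1+\varepsilon)D)$. This recovers the result recalled in Sect. 2.2.

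The lower bound needs two lemmas. The first says that short runs do not cross high barriers.

**Lemma 4** *Let $s>0$, $0\le u<\lambda$ and $a>u+s$. Run the chain through $K^{o(1)}$ constant-temperature pieces whose smallest inverse temperature tends to infinity with $K$. Suppose that a piece at inverse temperature $\beta$ has at most $e^{\beta s}$ steps, and that all pieces except possibly the first and last have $K$ steps. Start in $\{U\le u\}$. Then, with probability tending to $1$ uniformly, the chain makes only allowed moves, stays in $\{U<a\}$, and ends in $\{U\le\lambda\}$.*

*Proof* Choose a regular level $\lambda'\in(u,\lambda)$ with $\lambda'+s<a$. By Proposition 2, (H2) and a union bound, a piece started in $\{U\le\lambda'\}$ reaches $\{U\ge a\}$ or makes a forbidden move with probability at most $e^{-\kappa\beta}$, for some $\kappa>0$.

By Proposition 2, the first piece ends in $\{U\le\lambda'\}$ with probability tending to $1$. The intermediate pieces have $\beta\ge(\ln K)/s$. By Lemma 3, each of them, started in $\{U\le\lambda'\}$, ends there except with probability polynomially small in $K$. All the errors for these pieces therefore sum to $o(1)$. Proposition 2 handles the end of the last piece. □

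The second lemma says that no group of ground states loses a polynomial fraction of its mass while the temperature is high.

**Lemma 5** *Consider a staged schedule with $\beta_1\to\infty$. Let $g\in\Omega_0$ and $s,\lambda,\varepsilon>0$. For large $K$,*
$$\mathbb P_g\big(h(X_n,g)\le s,\ U(X_n)\le\lambda\big)\ge K^{-\varepsilon}$$
*for every $n$ such that the first $n$ steps have $\beta\le(\ln K)/s$.*

*Proof* We first establish a hitting estimate. For $a,\varepsilon>0$, there is $\gamma\in(0,a)$ with the following property:

(∗) For every neighborhood $O$ of $g$ and all large $\beta$, the $Q_\beta$-chain started in $\{U\le\gamma,\ h(\cdot,g)\le a\}$ hits $O$ within $T_\beta=\lfloor e^{\beta(a-\gamma)}\rfloor$ steps with probability at least $e^{-\beta\varepsilon}$.

Lemma 1(ii) provides an open set $O_0\ni g$ from which any given neighborhood of $g$ is reached in a fixed number of steps with probability at least $e^{-\beta\varepsilon/2}$, for large $\beta$. It thus suffices to hit $O_0$ within $\lfloor T_\beta/2\rfloor$ steps with probability at least $e^{-\beta\varepsilon/2}$. Suppose this fails for every $\gamma$. It then fails along a sequence with $\gamma\to0$, $\beta\to\infty$, and starting points converging to a ground state $x$ with $h(x,g)\le a$. After extracting an LDP, this contradicts (7) and Proposition 1(iii), applied with $a$ in place of $s$.

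Finitely many open sets $\{h(\cdot,g')<s\}$, with $g'\in\Omega_0$, cover $\Omega_0$. By (1), $h(g,\cdot)$ therefore takes only finitely many values $a_1<\dots<a_I$ greater than $a_0:=s$ on $\Omega_0$. We prove the lemma with the event $h(X_n,g)\le a_i$ in place of $h(X_n,g)\le s$, for all $\lambda$ and $\varepsilon$, by downward induction on $i$. We may take $\lambda$ so small that $U\le\lambda$ implies $\hat h\le s$. By (1), a state $y$ with $U(y)\le\lambda$ then satisfies $h(y,g)\le a_0$ or $h(y,g)\in\{a_1,\dots,a_I\}$.

For $i=I$, it suffices to show that $\mathbb P_g(U(X_n)\le\lambda)\to1$ uniformly in $n$. Take a regular level $\lambda'<\lambda$. Consider the last stage completed by time $n$ that has $\beta\le(\ln K)/(1+\max U)$. By Proposition 2 and (5), it ends in $\{U\le\lambda'\}$ with probability tending to $1$. If there is no such stage, use $U(X_0)=0$ instead. Lemma 3 handles the later complete stages, and Proposition 2 handles the remaining steps.

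Assume the claim for some $i\ge1$, and apply (∗) with $a=a_i$. Cut $[0,n]$ at the stage boundaries. Consider the last piece having at least $T_\beta$ steps, where $\beta$ is its inverse temperature, and call its last $T_\beta$ steps the window. By induction, the window starts in $\{U\le\gamma,\ h(\cdot,g)\le a_i\}$ with probability at least $K^{-\varepsilon}$.

Fix $0<u<\min\{\lambda,\gamma/2\}$. By (∗), the chain then hits $\{h(\cdot,g)<u\}$ during the window with probability at least $K^{-\varepsilon/s}$. From this hitting time, apply Lemma 4 with $a_i-\gamma$ and $a_i-\gamma/2$ in place of $s$ and $a$. If there is no window, apply it from time $0$. With conditional probability tending to $1$, we get $U(X_n)\le\lambda$ and $h(X_n,g)<a_i$, hence $h(X_n,g)\le a_{i-1}$. Since $\varepsilon$ is arbitrary, the induction is complete. □

**Theorem 2** *Assume (H1)–(H4), and let $\alpha>1/D$. There is $\eta>0$ such that every staged schedule with $\beta_1\to\infty$ satisfies $\mathcal M_\eta\ge N^{-\alpha}$ for all large $K$. If $\eta_0>0$, every $\eta\in(0,\eta_0]$ has this property.*

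*Proof* Some state $z_0$ satisfies $U(z_0)<\alpha H(z_0)$. Replacing it by the local minimum given by Lemma 2(i) does not increase $U$, and by (1) does not decrease $\hat h$. So we may take $z_0\in Z$. Choose $s\in(0,H(z_0))$ with $\hat h(z_0)-s<\alpha s$.

Choose $\eta>0$ such that
$$\hat h(y)>s\ \text{ and }\ H(y)>0\implies U(y)\ge\eta.\tag{14}$$
This is possible because $\hat h$ is continuous and vanishes on $\Omega_0$. Any positive $\eta\le\eta_0$ also works, since by Lemma 2(i) a state with $H(y)>0$ descends to a non-global local minimum.

Call a stage *cold* if $K\le e^{\beta s}$, and *hot* otherwise. Every state $z$ with $H(z)>s$ is a trap, in the following sense. Choose $u>U(z)$ and $a$ with $u+s<a<\hat h(z)$, and put $O_z=\{U<u,\ \hat h>a\}$. Start in $O_z$, make at most $e^{\beta s}$ steps at some $\beta\ge\beta_1$, and then run all the cold stages. By Lemma 4 and (1), the chain stays in $\{U<a<\hat h\}$ with probability tending to $1$. By (14), it then ends with $U\ge\eta$.

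It suffices to prove the bound along a subsequence of any given sequence of values of $K$. If there are no hot stages, starting at $z_0$ gives $\mathcal M_\eta\to1$. Otherwise, let $\beta$ be the inverse temperature of the last hot stage. Let $n$ be the time $T=\lfloor e^{\beta s}\rfloor$ steps before the end of that stage, and put
$$v(y)=\mathbb P\big(U(X_N)\ge\eta\mid X_n=y\big).$$

Choose ground states $g_1,\dots,g_J$ such that $\min_jh(g,g_j)\le s$ for all $g\in\Omega_0$. Apply Lemma 5 to each $g_j$, letting $\lambda$ and $\varepsilon$ tend to zero slowly enough with $K$. On each of the resulting events, choose a value of $X_n$ at which $v$ is at most its conditional mean. This produces states $x_K^j$ such that
$$h(x_K^j,g_j)\le s,\qquad U(x_K^j)\to0,\qquad\mathcal M_\eta\ge K^{-o(1)}v(x_K^j).$$

Let $\nu=J^{-1}\sum_j\delta_{x_K^j}$ and $p=\beta^2/T$. Along a subsequence, the hypotheses of Proposition 1(iv) hold. So there is a state $z$ with $H(z)>s$ and $V(z)<\alpha s$. By (7), the chain started from $\nu$ hits $O_z$ within $T$ steps with probability at least
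$$e^{-\beta(V(z)+o(1))}\ge K^{-V(z)/s-o(1)}.$$
Since $z$ is a trap, $\mathcal M_\eta\ge K^{-o(1)}\nu(v)\ge K^{-V(z)/s-o(1)}$. This exceeds $N^{-\alpha}$ for large $K$. □

We can now state the main result. It concerns the exponential schedule
$$\sigma=\lceil\ln K\rceil,\qquad\beta_k=(\ln K)^{\frac12+\frac32\frac{k-1}{\sigma-1}},\quad1\le k\le\sigma.\tag{15}$$

**Theorem 3** *Let $U$ be continuous on a compact metric space, let $U_\beta\to U$ uniformly, and assume (H1)–(H4). With schedule (15), for every $\eta>0$,*
$$\liminf_{K\to\infty}\frac{-\ln\mathcal M_\eta}{\ln N}\ge\frac1{D_\eta}\ge\max\Big\{\frac1D,\frac\eta{H_c}\Big\}>0.$$
*As $\eta\to0$, both the lower and the upper limit of $-\ln\mathcal M_\eta/\ln N$ tend to $1/D$. If $0<\eta\le\eta_0$, then*
$$\lim_{K\to\infty}\frac{-\ln\mathcal M_\eta}{\ln N}=\frac1D,$$
*and no staged schedule with $\beta_1\to\infty$ has a larger upper limit.*

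*Proof* Schedule (15) has $\beta_1\to\infty$, $\beta_1/\ln K\to0$, $r=1$ and $L=\infty$. Apply Theorems 1 and 2, noting that $\mathcal M_\eta$ is non-increasing in $\eta$. □

### 3.4 Practical considerations

The assumptions can be checked without locating the local minima. For full-dimensional moves, they place no restriction on the continuous energy.

**Proposition 3** *Let $\Omega\subset\mathbb R^p$ be compact and convex with nonempty interior, let $m$ be normalized Lebesgue measure, and let $R>0$. Suppose that, apart from an atom at $x$, the measure $q_\beta(x,\cdot)$ has a density that is uniformly bounded and vanishes for $|x-y|>R$. Suppose that, for each $R'<R$, this density is uniformly bounded away from zero for $|x-y|\le R'$. Then, for every continuous $U$, (H1)–(H4) hold with $\Delta=\{|x-y|\le R\}$, and $\eta_0>0$.*

*Proof* Convexity and the density bounds give (H1)–(H3), with $\ell=1$. Cover $\Omega$ by finitely many relatively open sets $B_i$ of diameter less than $R/2$, and let $e_i=\inf_{B_i}U$. A local minimum in $B_i$ has energy $e_i$, so $\eta_0>0$.

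Let $x\in B_i$ satisfy $U(x)\ge e_i+3\zeta$, where $\zeta>0$. For $\delta\le\zeta$ and $x'$ near $x$, the left side of (3) is at least $q_\beta(x',B_i\cap\{U<e_i+\zeta\})$. This is bounded below by a constant $c_{i,\zeta}>0$. The near-tie probability in (3) is at most $Cm(|U-U(x)|\le2\delta)$. So $x$ is sloping unless $Cm(U=U(x))\ge c_{i,\zeta}$, which can hold for only finitely many values of $U(x)$.

Hence $U$ takes countably many values on $Z\cap B_i$. Since $d(x,y)=|U(x)-U(y)|$ on $B_i$, the set $Z$ is a countable union of sets of $d$-diameter zero. □

For site-by-site moves we use smoothness. The argument follows the classical proof of Sard's theorem [19]. Zero-length conditions of a similar kind appear in weak KAM theory [8].

**Proposition 4** *Let $\Omega$ be a cube whose coordinates are partitioned into sites, let $m$ be normalized Lebesgue measure, and let $\Delta$ consist of the pairs that differ in at most one site. Then (H1)–(H4) hold under the following conditions.*

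*(i) $q_\beta$ makes only allowed moves, and dominates a fixed positive multiple of the kernel that resamples a uniformly chosen site uniformly.*

*(ii) $\sup_{\beta,x}q_\beta(x,\{y\ne x:|U(y)-U(x)|\le\delta\})\to0$ as $\delta\to0$.*

*(iii) Near each local minimum, the restriction of $U$ to the relatively open face containing that minimum is $C^\infty$. The interior of the cube counts as a face.*

*Proof* Condition (i) gives (H1)–(H3), with boxes as cells and $\ell$ equal to the number of sites. If $x$ is not a local minimum, then (i) and continuity give a descent of fixed size, with probability bounded below, from every state near $x$. By (ii), $x$ is sloping. So $Z$ is the set of local minima.

Fix a face, and let $G$ be the open part of it on which the restriction of $U$ is smooth. The gradient $\nabla U$ along the face vanishes on $Z\cap G$. Approximating a $C^1$ curve $\omega$ in $G$ by fine staircases gives
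$$d(\omega(0),\omega(1))\le\int_0^1|\nabla U(\omega(t))|\,|\omega'(t)|\,dt.\tag{16}$$

We show by induction on $k$ that the zeros of $\nabla U$ on any smooth $k$-dimensional submanifold of $G$ have zero length. For $k=0$ they are countable. For $k\ge1$, let $\Psi$ be the restriction of $\nabla U$, read in a chart.

First consider the zeros at which all derivatives of $\Psi$ of order at most $k$ vanish. Divide a closed cube of the chart into $n^k$ equal subcubes. By Taylor's formula and (16), each subcube containing such a zero has $d$-diameter $O(n^{-k-2})$. These zeros therefore have zero length.

Every other zero lies in a set $\{\chi=0,\ \nabla\chi\ne0\}$, where $\chi$ is a derivative of order less than $k$ of a component of $\Psi$. These sets are finitely many submanifolds of dimension $k-1$, to which the induction hypothesis applies. Zero length is preserved by countable unions, so the induction is complete. Applying the result to each $G$ proves (H4). □

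*Remark 2* Assumption (H4) cannot be omitted from Theorem 3. On $[0,1]^2$, take
$$U_\beta=U=2\max\{x_1,x_2\}-\min\{x_1,x_2\}.$$
Choose a coordinate uniformly. Propose a new value with density $1$ above the current value and density $\kappa=10^{-4}$ below it, and otherwise stay put. Then (H1)–(H3) hold.

Let $\beta\ge1$, and put $w=|x_1-x_2|$, $v=\max\{w,1/\beta\}$ and $Y=2-x_1-x_2$. Lowering a coordinate by $t$ changes $U$ by at least $t-3w$. Such moves contribute at most
$$\kappa\int_0^\infty(2Yt+t^2)e^{-\beta(t-3w)^+}dt\le\kappa(17Yv^2+26v^3)$$
to the drift of $Y^2$. Raising a coordinate never increases $Y^2$.

If $\min\{x_1,x_2\}\le1-1/\beta$, then $v\le1-\min\{x_1,x_2\}\le Y$. Raising the smaller coordinate by $t\le v$ is then accepted with probability at least $e^{-2}$, and these moves contribute at most $-e^{-2}Yv^2/4$. The total drift is at most $-Yv^2/40$. In the remaining case, $Y\le2/\beta$ and $v=1/\beta$. In both cases,
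$$Q_\beta Y^2-Y^2\le\frac{5/\beta-Y^2}{80\beta^2}.$$
Under (15), it follows that $\mathbb EY(X_N)^2\le5/\beta_1+4e^{-N/(80\beta_\sigma^2)}\to0$. Thus $U(X_N)\to1$ in probability from every starting state, although $U$ is convex with minimum $0$.

## 4 Application to graph drawing

### 4.1 Statement of the problem

Let $G=(\mathcal V,\mathcal E)$ be a connected graph with at least two vertices and graph distance $d_G$. Let $\Omega$ be the set of maps $x$ from $\mathcal V$ to a closed square of the plane. The Kamada–Kawai energy [13] with ideal edge length $\lambda>0$ is, up to the constant that makes its minimum zero,
$$U(x)=\sum_{\{u,v\}}\Big(\frac{\|x(u)-x(v)\|}{d_G(u,v)}-\lambda\Big)^2.$$

We use the continuation and communication schemes of [21, Sect. 4.2] without rounding, and with control functions that depend on $\beta$ alone. The energy $U_\beta$ is obtained by replacing $\lambda$ with $\Lambda(\beta)$, where $\Lambda(\beta)\to\lambda$. A proposal moves a uniformly chosen vertex by an independent distance with a fixed Rayleigh law. Its direction is the Newton direction with probability $\Xi(\beta)\le\Xi_{\sup}<1$, and is uniform otherwise. The layout is unchanged if the direction is undefined or if the vertex would leave the square.

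### 4.2 Convergence of the algorithm

**Proposition 5** *This process satisfies (H1)–(H4), so Theorems 1–3 apply to it.*

*Proof* Clearly $U_\beta\to U$ uniformly. We check the conditions of Proposition 4, with the vertices as sites. A Rayleigh distance in a uniform direction is a Gaussian displacement, which gives (i).

Move one vertex along a line, extending $U$ by the same formula. On each of finitely many intervals, $U$ agrees with a real-analytic function on $\mathbb R$ of quadratic growth. Its level sets on the line are therefore null. The Rayleigh probability of changing $U$ by at most $\delta$ is upper semicontinuous in the layout and the direction, and it decreases to $0$ as $\delta\downarrow0$. By Dini's theorem the convergence is uniform. This gives (ii), however the direction is chosen.

Finally, suppose that two vertices coincide at a point other than a corner of the square. One of their coordinates can then be shifted by a small $t$ of either sign. Under this shift, $U$ is a smooth function of $t$ minus $a|t|$, with $a>0$, so the layout is not a local minimum. At a local minimum, coincident vertices therefore sit at corners, and their distance is identically zero on the corresponding face. All other terms of $U$ are smooth nearby, which gives (iii). □

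## 5 Conclusion

Under (H1)–(H4), the difficulty of the energy landscape governs the speed of SC on compact spaces as it does on finite ones. The exponent $1/D$ is attained without reversibility, without a rate of convergence for the continuation scheme, and without tuning the schedule to the landscape.

The results are asymptotic. How large $K$ must be depends on the landscape and on both schemes, and we give no bound on it. The optimality statement covers staged schedules with $\beta_1\to\infty$, and makes no claim about schedules that change the temperature, and hence the energy, at every step.
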